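# Robust One-bit Feedback Learning of the Best Beam Pair in Mobile mmWave

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A mmWave transmitter and receiver, each with $A$ beams, can learn over $T$ slots from one acknowledgment bit per slot. Chafaa, Belmega and Debbah give the bound $\sqrt{2e}\sqrt{A\ln A/T}$ on the average regret of each node against its own best beam. Such a bound is compatible with permanent outage on a channel that has a perfect beam pair. We construct a policy with two simultaneous guarantees. First, each node has regret at most $\frac94\sqrt{A\ln A/T}$ against every adaptive environment, whatever the other node does. Second, if both nodes run the policy on an arbitrary channel sequence, their regret against the best beam *pair* is $\mathcal O(A^{3/2}\ln^4(AT)/\sqrt{T\ln A})$. No extra signaling or shared randomness is used. The second rate is optimal up to the factor $\ln^4(AT)$ among all policies that meet the original bound, including centralized ones. We also determine the tradeoff between the two regrets to the same accuracy.

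**INDEX TERMS** beam alignment, adversarial bandits, distributed learning, one-bit feedback

## I. INTRODUCTION

Millimeter wave (mmWave) links overcome path loss with narrow beams, so a link works only when both of its ends point in suitable directions. Under mobility these directions must be learned during transmission, preferably without a controller and with little feedback.

Separate learning at the two ends raises two demands. Each node should be protected against whatever its peer and the network do, which requires unpredictable choices. The nodes should also find good pairs that neither can reach alone, which requires correlated choices. We show that one policy can meet both demands at the rate $1/\sqrt T$, up to logarithms.

### A. EXISTING WORK

Bandit methods for beam alignment have been studied for stochastic channels [2]. Chafaa, Belmega and Debbah [1] treat arbitrary dynamics by running a variant of EXP3 [3], called MEXP3, at each node. Their Theorem 1 states that, for $A\ge3$, each node $Q$ satisfies
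$$\mathbb E[Reg_Q]\le\sqrt{2e}\,\sqrt{A\ln A/T}.\tag{1}$$
We use this statement only for comparison.

For a single learner, bounds of this order against adaptive opponents appear in [4], [5]. For the weaker pseudo-regret, the best published leading term we know is $\sqrt{2A/T}$ [6]. Applied at each node, these results control only unilateral changes of beam.

Regret against the best joint action is studied for stochastic rewards in [7], and coordination traps of independent learners are examined in [8]. In the adversarial collision model, square-root regret without shared randomness was obtained with collision information by Bubeck, Li, Peres and Sellke [9]. Gan [10] obtained it without collision information, using a public table, as we also do. These works concern team regret in a different reward model. Lattimore [11] studied unequal regret guarantees for a single learner.

### B. OUR CONTRIBUTIONS

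- We give a *proposal-and-veto* (PV) policy that satisfies (1) with a smaller constant, for every horizon, even against an adaptive channel and a malicious peer.
- The same policy has no regret against the best pair when both nodes run it. We know of no earlier policy combining these two properties at square-root rates.
- With another base learner, PV keeps the leading pseudo-regret term of [6] while adding the pair guarantee.
- We prove a lower bound that matches the tradeoff up to logarithms.

Several ingredients are borrowed. Balancing regrets through a stationary distribution follows [12]. Product updates with unequal learning rates follow [13], and the floor on the weights follows [14]. The table argument adapts ideas from [15], [16]. The main new device is a common clock that produces the stationary distribution although each node keeps its weight private and may veto every proposal.

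## II. SYSTEM MODEL

Node 1 is the transmitter and node 2 is the receiver. Each has the codebook $[A]=\{1,\dots,A\}$, with $A\ge3$. The horizon $T$ is known, and $L=\ln(AT)$.

As in [1], the channel in slot $t$ is summarized by a matrix $R_t\in\{0,1\}^{A\times A}$, where $R_t(i,j)=1$ if the pair $(i,j)$ meets the target signal-to-noise ratio. The nodes choose $i_t$ and $j_t$ simultaneously, and both observe only $r_t=R_t(i_t,j_t)$. A policy is *distributed* if each node uses only these bits and its own independent coins.

A *channel sequence* is any fixed sequence $R_1,\dots,R_T$. It may be chosen with full knowledge of the policy. We assume no sparsity, smoothness or stationarity.

## III. PROBLEM FORMULATION

### A. ADVERSARIAL BANDIT FORMULATION

Node 1 faces a bandit problem with gain vectors $g_t=R_t(\cdot,j_t)$, and node 2 faces one with $g_t=R_t(i_t,\cdot)$. More generally, an *adaptive environment* chooses a node's vector $g_t\in\{0,1\}^A$ knowing the policy and the entire past, but not that node's coins in slot $t$. This covers reactive interference and arbitrary behavior of the peer.

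### B. REGRET METRICS

The individual regret of [1] and the corresponding pseudo-regret are
$$Reg_Q=\frac1T\max_I\sum_t\big(g_t(I)-r_t\big),\qquad \overline{Reg}_Q=\frac1T\max_I\mathbb E\sum_t\big(g_t(I)-r_t\big).$$

Suppose that $(2,2)$ is always the only good pair and the nodes always play $(1,1)$. Both individual regrets are then zero, yet every slot is in outage. We therefore also consider
$$Reg_{\rm pair}=\frac1T\max_{k\in[A]^2}\ \max_{t_1\le t_2}\ \mathbb E\sum_{t=t_1}^{t_2}\big(R_t(k)-r_t\big).$$
The maximum over windows accounts for mobility. Against a pair that changes $m$ times, the expected average regret is at most $(m+1)Reg_{\rm pair}$.

## IV. PROPOSED BEAM-ALIGNMENT POLICY

### A. BASE LEARNERS

Each node keeps a private *learner*, whose distribution $q_t$ on $[A]$ is determined by its past observations. In slot $t$, a vector $g_t$ and a bounded weight $u_t\ge0$ are chosen adaptively. If $u_t>0$, the learner then draws $i_t\sim q_t$ and observes $u_t$ and $g_t(i_t)$.

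We call it a *$B$-learner* if, whenever $\mathbb Eu_t=1$ for all $t$,
$$\mathbb E\max_I\sum_tu_t\big(g_t(I)-g_t(i_t)\big)\le B+\Gamma\sum_t\mathbb E(u_t-1)^2,\qquad\Gamma=10\sqrt{\frac{A\ln A}T}.\tag{2}$$
It is a *weak* $B$-learner if this holds with the maximum outside the expectation.

**Proposition 1** *There is a $B$-learner with $B=2\sqrt{AT\ln A}$, and a weak $B$-learner with $B=\sqrt{2AT}+384A$.*

### B. PROPOSAL-AND-VETO POLICY (PV)

Both nodes compute a proposed pair $k_t$ and a clock value $\tau_t$ from the past feedback. A node accepts its half of the proposal with probability $e^{-a_t\tau_t}$. Its private rate $a_t$ rises when accepting has been costly and falls when accepting has paid.

The parameter $S$ is the extra cumulative individual regret that a node tolerates. With $D$ a sufficiently large absolute constant, set
$$\eta=\frac7S,\qquad\kappa=\frac1{D\eta^2A^2TL^3},\qquad\epsilon=\frac1D\min\Big\{1,\frac1{\eta^2ATL}\Big\},\qquad\theta=10A^2\eta^2,$$
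$$n=\lceil25L\rceil,\qquad\tau_0=\frac1{32n^2},\qquad w_0=16n^2\eta,\qquad\beta=2\kappa\Big(1+2\ln\frac1{\kappa\tau_0}\Big).$$
If $\eta>1/(DA^2L^4)$, PV just runs the learner with unit weights. The description below covers the other case.

*Clock.* An exponential clock balances the regrets exactly, but its very small values make a node predictable. We move that mass away from zero. Let $P_j$ be the Legendre polynomials transported affinely from $[-1,1]$ to $\mathcal I=[\tau_0,\tau_0+1]$, and let $K(x,y)=\sum_{j<n}(2j+1)P_j(x)P_j(y)$. For $0<c\le1/8$ and $y\ge\tau_0$, define
$$f_c(y)=ce^{-cy}+\mathbf 1_{\mathcal I}(y)\int_0^{\tau_0}ce^{-cx}K(x,y)\,dx,\qquad v_c(y)=\mathbf 1_{\mathcal I}(y)\frac{K(0,y)}{f_c(y)}.$$
Lemma 1 shows that $f_c$ is a density. The weight $v_c$ extrapolates the observed reward to $\tau=0$, where both nodes would accept.

*Table.* The policy contains fixed constants $\alpha_{t,j}\in[0,1)$, for $t\le T$ and $0\le j<d=2A^2T$. They are public, and the channel may depend on them. Identify the feedback history before slot $t$ with the integer $h_t=\sum_{s<t}2^{s-1}r_s$, and put
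$$H_t(h)=\sum_{j<d}\alpha_{t,j}h^j\bmod1.$$

> **PV: Proposal and Veto at node $Q$**
>
> **Initialization:** common variables $W_k=1/(8A^2)$ for $k\in[A]^2$, and $\Lambda=0$; private variables $a_1=1/8$, $z_1=0$, $\epsilon_1=\epsilon$.
>
> **Repeat for** $t=1,\dots,T$:
>
> 1. If $\Lambda>0$, the slot is *idle* and $\tau_t=\infty$. Otherwise let $c=\kappa\sum_kW_k$ and $\omega_t=H_t(h_t)$. Convert $\omega_t$ into $(k_t,\tau_t)$, with $\tau_t\ge\tau_0$, by inverse transform sampling. The rule is such that a uniform input would give independent outputs with $\Pr(k_t=k)\propto W_k$ and $\tau_t\sim f_c$.
> 2. With probability $x_t=e^{-a_t\tau_t}$, play coordinate $Q$ of $k_t$. Otherwise *veto*. After a veto, *probe* a uniform beam with probability $\epsilon_t$, and use the learner otherwise.
> 3. Observe $r_t$. Set $\bar u_t=\mathbf 1\{\text{veto}\}/(1-x_t)$ and $u_t=\mathbf 1\{\text{learner used}\}/((1-x_t)(1-\epsilon_t))$. Update the learner with weight $u_t$.
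> 4. Set $X_t=\eta(\bar u_t-1)r_t$ and
> $$a_{t+1}=a_t(1+X_t)+\theta\Big(\frac1{\tau_t}+\frac{4\eta}{\tau_0}\Big),\qquad z_{t+1}=z_t+\eta(u_t-\bar u_t)r_t.$$
> 5. Add $1/\tau_t-\beta$ to $\Lambda$. If the slot is not idle, set
> $$Y_{t,k}=\eta r_t\Big(\frac{c\,v_c(\tau_t)\mathbf 1\{k=k_t\}}{W_k}-\kappa\Big),\qquad W_k\leftarrow\max\{w_0,W_ke^{Y_{t,k}-\mu_t}\},$$
> where $\mu_t\ge0$ is the smallest value for which the new weights sum to at most $1/8$.
> 6. If $|a_{t+1}-1/8|>1/32$ or $z_{t+1}>1$, *stop probing*: set $\epsilon_{t+1}=0$. Otherwise set $\epsilon_{t+1}=\epsilon_t$. If $a_{t+1}>1$, *detach*: use only the learner from now on, with $u_s=\bar u_s=1$.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for all $A\ge3$, $T\ge1$ and $\sqrt{AT}/(4L)\le S\le A\sqrt T$.*

*(a) For every table and every adaptive environment, a node running PV with a $B$-learner satisfies*
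$$\mathbb E[Reg_Q]\le\frac{B+S}T.$$
*With a weak $B$-learner, the same bound holds for $\overline{Reg}_Q$.*

*(b) Fix any table outside an exceptional set of Lebesgue measure at most $2^{-T}$. If both nodes run PV with this table, then on every channel sequence*
$$Reg_{\rm pair}\le\frac{CA^2L^4}S.$$

Taking $S=\frac14\sqrt{AT\ln A}$ and $S=\sqrt{AT}/L$, respectively, with the two learners of Proposition 1 gives the following.

**Corollary 1** *In the senses of (a) and (b), one distributed policy achieves*
$$\mathbb E[Reg_Q]\le\frac94\sqrt{\frac{A\ln A}T},\qquad Reg_{\rm pair}\le\frac{4CA^{3/2}L^4}{\sqrt{T\ln A}},$$
*and another achieves*
$$\overline{Reg}_Q\le\Big(\sqrt2+\frac1L\Big)\sqrt{\frac AT}+\frac{384A}T,\qquad Reg_{\rm pair}\le\frac{CA^{3/2}L^5}{\sqrt T}.$$

Since $9/4<\sqrt{2e}$, the first policy satisfies (1) for every $A\ge3$ and every $T$.

### C. OPTIMALITY OF THE TRADEOFF

**Theorem 2** *Let $U>0$. Suppose that a policy, possibly centralized, has $\overline{Reg}_1\le U/T$ on every channel sequence. Then on some channel sequence*
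$$Reg_{\rm pair}\ge\min\Big\{\frac18,\frac{A(A-1)}{256\,U}\Big\}.$$

Every policy satisfying (1) thus has worst-case pair regret $\Omega(\min\{1,A^{3/2}/\sqrt{T\ln A}\})$. More generally, let $\frac94\sqrt{AT\ln A}\le U\le A\sqrt T$ and take $S=U/9$ in Theorem 1. The best pair regret compatible with individual regret $U/T$ is then $\min\{1,A^2/U\}$, up to a factor $\mathcal O(L^4)$.

## V. COMPLEXITY VS. PERFORMANCE

Besides its learner, each node updates $A^2$ weights, samples the clock and evaluates a polynomial of degree below $2A^2T$ in each slot. The analysis assumes exact real arithmetic. A table drawn once at design time works with probability at least $1-2^{-T}$, but we do not exhibit a specific one.

The constant $C$ is large and has not been optimized. The result identifies what one-bit feedback permits, and we make no claim about performance at short, practical horizons.

## VI. EXTENSIONS TO MULTI-USER NETWORKS

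Interference from other links may react to past beams. Theorem 1(a) already covers this case. Part (b) cannot be extended to it, as a variant of an argument in [9] shows.

**Proposition 2** *For every distributed policy, some channel that reacts to past beams forces $Reg_{\rm pair}\ge1/4$.*

## VII. CONCLUSIONS

With acknowledgments alone, two nodes can compete with the best beam pair while each keeps an unconditional individual guarantee stronger than (1). The tradeoff between the two regrets is the centralized one, up to logarithms. Removing these logarithms and constructing an explicit table remain open.

## VIII. APPENDIX

### PROOF OF PROPOSITION 1

Write $\ell_t=1-g_t$ and $\lambda_t=\nu u_t$. No update is made when $u_t=0$.

*First learner.* We use exponential weights with a logarithmic estimator, as in [4], and a shift, as in [6]. Let $\nu=2\sqrt{\ln A/(AT)}$ and let $q_1$ be uniform. Dropping $t$, put $m_I=e^{\lambda/2}$ if $q_I\ge\lambda$, and $m_I=1$ otherwise. Define
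$$\delta_I=\frac{e^{\lambda\ell_I}}{m_I}-1,\qquad M_I=m_I\Big(1+\frac{\mathbf 1\{i=I\}\delta_I}{q_I}\Big),\qquad q_I^{\rm new}\propto\frac{q_I}{M_I}.$$
Since $\delta_I\ge-q_I/2$, we have $M_I>0$. Averaging over $i\sim q$ gives $\mathbb EM_I=e^{\lambda\ell_I}$ and
$$\mathbb E\frac{q_I}{M_I}=q_Ie^{-\lambda\ell_I}+(1-q_I)\rho_I,\qquad\rho_I=\frac{e^{-\lambda\ell_I}q_I\delta_I^2}{q_I+\delta_I}.$$

We check that $\rho_I\le\lambda^2/2$.

- If $q_I\ge\lambda$, then $e^{-\lambda\ell_I}\delta_I^2=(1-e^{-\lambda/2})^2\le\lambda^2/4$ and $q_I/(q_I+\delta_I)\le2$.
- If $q_I<\lambda$ and $\ell_I=0$, then $\rho_I=0$.
- If $q_I<\lambda$ and $\ell_I=1$, then $\rho_I\le2(\cosh\lambda-1)\lambda/(\lambda+e^\lambda-1)$. Comparing Taylor coefficients gives $4(\cosh\lambda-1)\le\lambda(\lambda+e^\lambda-1)$, which suffices.

Using $\ln y\le y-1$, we obtain
$$\mathbb E\ln\sum_I\frac{q_I}{M_I}\le-\lambda\langle q,\ell\rangle+\frac{A\lambda^2}2.$$
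Because $q_{T+1,I}\le1$, every $I$ satisfies
$$-\sum_t\ln\sum_J\frac{q_{t,J}}{M_{t,J}}\le\ln A+\sum_t\ln M_{t,I}.$$
Each product $\prod_tM_{t,I}e^{-\lambda_t\ell_{t,I}}$ has mean one, so Jensen's inequality gives $\mathbb E\max_I\sum_t(\ln M_{t,I}-\lambda_t\ell_{t,I})\le\ln A$. Together these bound the left side of (2) by
$$\frac{2\ln A}\nu+\frac{A\nu}2\sum_t\mathbb Eu_t^2=2\sqrt{AT\ln A}+\sqrt{\frac{A\ln A}T}\sum_t\mathbb E(u_t-1)^2.$$

*Second learner.* Let $\mathrm{Br}$ be the Bregman divergence of $-2\sum_I\sqrt{q_I}$. By the stability bounds in [6, Sec. 3], a mirror descent step of size $\lambda$ satisfies
$$\lambda\,\mathbb E[\ell_i-\ell_I]\le\mathrm{Br}(e_I,q)-\mathbb E\,\mathrm{Br}(e_I,q^{\rm new})+\lambda^2s/2.$$
Here $s=2\sqrt A$ for importance weighting, and $s=\sqrt A/2+12A\lambda$ for their shifted estimator when $\lambda\le1/2$.

The claim is trivial for $T<128$. Otherwise take $\nu=\sqrt{8/T}$ and $q_1$ uniform, and use the shifted estimator exactly when $u_t\le2$. We have $\mathrm{Br}(e_I,q_1)\le2\sqrt A$, and $u^2\le4(u-1)^2$ for $u>2$. Summing over $t$ bounds the weighted pseudo-regret by
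$$\frac{2\sqrt A}\nu+\frac{\nu\sqrt A\,T}4+48A\nu^2T+\frac{13}4\nu\sqrt A\sum_t\mathbb E(u_t-1)^2,$$
which proves the claim. ∎

### PROOF OF THEOREM 1

If $\eta>1/(DA^2L^4)$, then (a) follows from (2), and (b) is trivial for $C\ge7D$. Assume from now on that $\eta\le1/(DA^2L^4)$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants that do not depend on $D$.

The range of $S$ gives $7/(A\sqrt T)\le\eta\le28L/\sqrt{AT}$. For large $D$ it follows that
$$T\ge D^2A^2,\quad\frac1T\le\kappa\le\frac1D,\quad2\kappa\le\beta\lesssim\kappa L,\quad\frac{A^2\eta}{\tau_0}\lesssim\frac1{DL^2},\quad A^2w_0\le\frac1{16}.$$

The idle rule keeps $\Lambda\le1/\tau_0$, so $\sum_t1/\tau_t\le\beta T+1/\tau_0$. Also $A^2\eta^3TL^2\lesssim A\eta L^4\le1/D$. Hence, for every table and every history,
$$A^2\eta^2\sum_t\frac1{\tau_t}\lesssim\frac1{DL^2},\qquad\sum_t\theta\Big(\frac1{\tau_t}+\frac{4\eta}{\tau_0}\Big)\lesssim\frac1D.\tag{3}$$

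Let $\chi_t=x_t/(1-x_t)$, with $\chi_t=0$ after detaching. This is the variance of $\bar u_t$ over the node's coins. Before detaching,
$$\chi_t\le\frac1{a_t\tau_t},\qquad\bar u_t\le1+\chi_t,\qquad|a_tX_t|\le\frac{2\eta}{\tau_0},\qquad a_t\ge\frac{4\theta}{\tau_0}.\tag{4}$$
The last inequality follows by induction from $X_t\ge-\eta$.

While a node is probing, $a_t\ge3/32$, so the increments of $z_t$ are $\lesssim\eta/\tau_0$ in absolute value. Afterwards they vanish. Consequently $z_t\le2$ and $a_t\le2$ throughout.

We use Freedman's inequality [17]. A martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $V$, ever exceeds $y$ with probability at most $\exp(-y^2/(2V+2by/3))$. For large $D$ this gives:

**(F)** If $b,V\lesssim1/(DL)$, the martingale ever exceeds $1/64$ with probability at most $(AT)^{-10}$.

Four lemmas precede the main argument.

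**Lemma 1** *Let $0<c\le\kappa$. Then $f_c$ is a probability density. For $\tau\sim f_c$ and $v=v_c(\tau)$,*
$$|cv|\le4n^2,\qquad\mathbb E|v|\le2n,\qquad\mathbb E(cv)^2\le8n^2c,\qquad\mathbb E[1/\tau]\le\beta/2.$$
*Moreover, for $0\le s\le2$,*
$$\Big|\mathbb Ee^{-s\tau}-\frac c{c+s}\Big|\le T^{-2},\qquad\big|\mathbb E[ve^{-s\tau}]-1\big|\le T^{-2}.$$

*Proof.* We have $|P_j|\le1$ on $\mathcal I$. For $x\in[0,\tau_0]$ and $j<n$, Laplace's integral formula gives
$$|P_j(x)|\le e^{j\,\mathrm{arccosh}(1+2\tau_0)}\le e^{2n\sqrt{\tau_0}}\le2.$$
For such $x$ it follows that $|K(x,\cdot)|\le2n^2$ on $\mathcal I$ and, by orthogonality, $\int_{\mathcal I}K(x,y)^2dy\le4n^2$. Also $\int_{\mathcal I}K(x,y)p(y)\,dy=p(x)$ for every polynomial $p$ of degree below $n$.

Taking $p=1$ shows that $f_c$ integrates to one. Its correction term is at most $c/16$ in absolute value. Thus $0<f_c\le2c$ on $[\tau_0,\infty)$, and $f_c\ge c/2$ on $\mathcal I$. The first three bounds follow. The fourth follows by splitting the integral at $1/\kappa$.

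On $[0,\tau_0+1]$, the function $e^{-sy}$ is within $3^n/n!\le e^{-n}$ of its Taylor polynomial of degree $n-1$. Therefore, for $x\in[0,\tau_0]$,
$$\Big|\int_{\mathcal I}K(x,y)e^{-sy}dy-e^{-sx}\Big|\le(2n+1)e^{-n}\le T^{-2}.$$
Integrating against $ce^{-cx}$ on $[0,\tau_0]$ gives the first transform estimate. Taking $x=0$ gives the second. ∎

In the next three lemmas, both nodes run PV on a channel sequence. Put
$$p_0=\Big(\frac{\epsilon\tau_0}{16A}\Big)^2,\qquad N=\Big\lceil\frac{10L}{p_0}\Big\rceil.$$
Call a slot *mixed* if $R_t$ contains both a zero and a one. Let $\sigma$ be the first slot by whose end either some node has stopped probing or $N$ mixed slots have occurred. Set $\sigma=T$ if there is no such slot.

**Lemma 2** *For every table, every $s\le T$ and every $h$,*
$$\pi_s(h):=\Pr(\sigma<s,\ h_s=h)\le7(AT)^{-10}.$$

*Proof.* Feed one node the fixed bits of $h$, regardless of its actions. The clock values are then deterministic. Until probing stops, $\sum_ta_tX_t$ and $z_t$ are martingales in the node's coins, with increments $\lesssim\eta/\tau_0$. Their total conditional variances are at most
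$$\eta^2\sum_t\frac1{\tau_t}\qquad\text{and}\qquad2\eta^2\epsilon\sum_t\Big(1+\frac{11}{\tau_t}\Big).$$
Both are $\lesssim1/(DL)$, by (3) and the choice of $\epsilon$. The additive terms in $a_t$ sum to less than $1/64$, again by (3).

Apply (F) to $z_t$ and to both signs of $\sum_ta_tX_t$. The node stops probing with probability at most $3(AT)^{-10}$. On the event $h_s=h$, its actual run coincides with this simulated run under the same coins. So the probability that $h_s=h$ and some node has stopped before slot $s$ is at most $6(AT)^{-10}$.

A probing node vetoes with probability at least $1-e^{-3\tau_0/32}\ge\tau_0/16$. While both nodes probe, every pair therefore has conditional probability at least $p_0$. In a mixed slot, each feedback value then has conditional probability at most $1-p_0$. The remaining part of $\pi_s(h)$ is at most $(1-p_0)^N\le(AT)^{-10}$. ∎

Define the *ideal process* by replacing $\omega_t$, for all $t>\sigma$, with a fresh uniform variable seen by both nodes. This process is used only in the analysis.

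**Lemma 3** *Outside a set of tables of measure at most $2^{-T}$, the real and ideal values of $\mathbb Er_t$ differ by at most $1/T$, for every $t$ and every channel sequence.*

*Proof.* Draw the table uniformly. The functions $H_1,\dots,H_T$ are independent. The values of $H_s$ at any $d$ distinct integers are independent and uniform, because a nonsingular integer Vandermonde matrix preserves Haar measure on the torus.

Fix the channel sequence and $t$. Let $\mathbb E^{(s)}$ refer to the process that uses the table through slot $\max\{s,\sigma\}$ and fresh variables afterwards. Thus $s=0$ gives the ideal process and $s=T$ gives the real one.

Processes $s$ and $s-1$ differ only on $\{\sigma<s\}$. On that event both use fresh variables after slot $s$. Hence
$$\mathbb E^{(s)}r_t-\mathbb E^{(s-1)}r_t=\sum_h\Big(F_h(H_s(h))-\int_0^1F_h\Big),$$
where $F_h(\omega)$ is the expectation of $r_t\mathbf 1\{\sigma<s,h_s=h\}$ when $\omega_s$ is set to $\omega$. The function $F_h$ takes values in $[0,\pi_s(h)]$ and depends on the table only through $H_1,\dots,H_{s-1}$.

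Condition on these functions. The summands are centered, $d$-wise independent and bounded by $\pi_s(h)$. The $d$-th moment of their sum is the same as under full independence. By convex comparison with random signs, Khintchine's inequality and Lemma 2, it is at most
$$\Big(d\sum_h\pi_s(h)^2\Big)^{d/2}\le\big(7d(AT)^{-10}\big)^{d/2}\le(2T^2)^{-d}.$$
So the sum exceeds $T^{-2}$ in absolute value with probability at most $2^{-d}$.

A union bound over $s$, $t$ and the $2^{A^2T}$ channel sequences gives failure probability at most $T^22^{-A^2T}\le2^{-T}$. Summing over $s$ completes the proof. ∎

In the ideal process, call slot $t$ *active* if $t>\sigma$ and neither node has detached before it. Whether a slot is active, and whether it is idle, is determined by the past. The active slots form an interval. Set $\mu_t=0$ in idle slots, and write $\mathbb E_t$ for expectation given everything before slot $t$.

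**Lemma 4** *For every table, the ideal process has the following properties.*

*(i) In active non-idle slots, $\mathbb E_tY_{t,k}=\eta\kappa\big(R_t(k)-\mathbb E_tr_t+\mathcal O(T^{-2})\big)$.*

*(ii) Some node detaches with probability at most $1/T$, and $\mathbb E\sum_{t\text{ active}}\mu_t\le12$.*

*(iii) The expected number of idle slots after $\sigma$ is $\lesssim L^2/\kappa$.*

*Proof.* Consider an active non-idle slot. Let $a,a'\le1$ be the rates of the two nodes, with primes marking node 2. Put $x=e^{-a\tau_t}$, $y=e^{-a'\tau_t}$ and $v=v_c(\tau_t)$.

The law of a node's beam after a veto does not depend on $(k_t,\tau_t)$. Given $k_t=k$ and $\tau_t$, the mean reward is therefore $G_k(x,y)$, where $G_k:[0,1]^2\to[0,1]$ is affine in each variable and determined by the past. It satisfies $G_k(1,1)=R_t(k)$. Lemma 1 gives $\mathbb E_t[vG_k(x,y)]=R_t(k)+\mathcal O(T^{-2})$. Since $k_t=k$ with probability $\kappa W_k/c$, this proves (i).

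For (ii), average $G_k$ over $k_t$ to obtain $G(x,y)=\gamma_0+\gamma_1x+\gamma_2y+\gamma_3xy$, with $|\gamma_j|\le2$. Given $\tau_t$, the means of $\bar u_tr_t$ and $\bar u'_tr_t$ are $G(0,y)$ and $G(x,0)$. Define
$$\Xi_t=r_t\big[a(\bar u_t-1)+a'(\bar u'_t-1)+c(v-1)\big].$$
Lemma 1 yields the balance identity on which the policy rests:
$$\begin{aligned}\mathbb E_t\Xi_t={}&\gamma_1\big[c-(a+c)\mathbb E_tx\big]+\gamma_2\big[c-(a'+c)\mathbb E_ty\big]\\&+\gamma_3\big[c-(a+a'+c)\mathbb E_t(xy)\big]+\mathcal O(T^{-2})=\mathcal O(T^{-2}).\end{aligned}\tag{5}$$

We next bound the change in the common weights. Lemma 1 and $W_k\ge w_0$ give
$$|Y_{t,k}|\le\tfrac12,\qquad W_k|Y_{t,k}|\le w_0,\qquad\sum_k|Y_{t,k}|\le1,\qquad\mathbb E_t\sum_k|Y_{t,k}|\le A^2\eta\kappa(2n+1).$$
Let $\widetilde W_k=\max\{w_0,W_ke^{Y_{t,k}}\}$. Then
$$\widetilde W_k\le W_k+W_kY_{t,k}+2w_0|Y_{t,k}|.$$
If the floor binds, this follows from $\widetilde W_k\le W_k\le2w_0$. Otherwise it follows from $e^Y\le1+Y+Y^2$.

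If $\mu_t>0$, the updated weights sum to $1/8$, and those above the floor carry mass at least $1/16$. Each of the latter equals $e^{-\mu_t}\widetilde W_k$. So the updated total is always at most $\sum_k\widetilde W_k-\mu_t/16$.

Let $\Phi_t=a_t+a'_t+\sum_kW_k$ at the start of slot $t$. Since $\sum_kW_kY_{t,k}=\eta r_tc(v-1)$, every active slot satisfies
$$\Phi_{t+1}+\frac{\mu_t}{16}\le\Phi_t+2\theta\Big(\frac1{\tau_t}+\frac{4\eta}{\tau_0}\Big)+\Psi_t,$$
where $\Psi_t=\eta\Xi_t+2w_0\sum_k|Y_{t,k}|$ in active non-idle slots, and $\Psi_t=0$ in all other slots. From (4), (5) and Lemma 1,
$$\mathbb E_t\Psi_t\lesssim T^{-2}+\eta^2\kappa A^2L^3\lesssim\frac1{DT},\qquad|\Psi_t|\lesssim\eta L^2\le\frac1{DL},$$
$$\mathbb E_t\Psi_t^2\lesssim\eta^2\beta+\eta^2\kappa L^2+\frac{w_0}{DT}\lesssim\frac1{DLT}.$$

At the first active slot, both rates are at most $5/32+\mathcal O(1/D)$, so $\Phi_{\sigma+1}\le1/2$. Summing and using (3), we find for every active $t$ that
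$$\Phi_{t+1}+\frac1{16}\sum_{s\le t,\ s\text{ active}}\mu_s\le\frac34+\sum_{s\le t}(\Psi_s-\mathbb E_s\Psi_s).$$
Detaching requires $\Phi_{t+1}>1$, so (F) bounds its probability. The martingale on the right has mean zero, is constant after the last active slot, and vanishes if no slot is active. Since $\Phi\ge0$, taking expectations gives the bound on $\sum\mu_s$.

For (iii), convexity and Lemma 1 give, for $t>\sigma$,
$$\mathbb E_te^{\tau_0(1/\tau_t-\beta)}\le\big(1+(e-1)\tau_0\beta/2\big)e^{-\tau_0\beta}\le e^{-\tau_0\beta/8}.$$
Since $\Lambda\le1/\tau_0$ after slot $\sigma$, slot $\sigma+j+1$ is idle with probability at most $e^{1-j\tau_0\beta/8}$. Summing over $j\ge0$ proves (iii). ∎

**Proof of part (a).** Condition on the past and on $g_t$. Over the node's coins, $u_t$ has mean one and variance at most $2\chi_t+2\epsilon$. Put $\Sigma=\mathbb E\sum_t(2\chi_t+2\epsilon)$ and write
$$g_t(I)-r_t=u_t\big(g_t(I)-r_t\big)+(1-u_t)g_t(I)+(u_t-\bar u_t)r_t+(\bar u_t-1)r_t.$$
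We sum over $t$, maximize over $I$ and take expectations term by term.

The first term contributes at most $B+\Gamma\Sigma$, by (2).

The second term is conditionally centered and at most one. Let $\lambda=\eta\ln A\le1$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E\exp\Big(\sum_t\big[\lambda(1-u_t)g_t(I)-\lambda^2(2\chi_t+2\epsilon)\big]\Big)\le1.$$
Summing over $I$ and applying Jensen's inequality bounds its contribution by $1/\eta+\eta\Sigma\ln A$.

The third term contributes at most $2/\eta$, because $z_t\le2$.

For the fourth, let $\xi_t=\theta/(a_t\tau_t)$. By (4), $\theta\chi_t\le\xi_t\le1/4$ before detaching. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we get
$$\ln\frac{a_{t+1}}{a_t}\ge\ln(1+X_t+\xi_t)\ge X_t-2X_t^2+\frac{\theta\chi_t}2.$$
The left sides sum to at most $\ln16<3$. So the fourth term contributes at most $3/\eta+(2\eta-5A^2\eta)\,\mathbb E\sum_t\chi_t$.

The lower bound on $\eta$ gives $\Gamma+\eta\ln A\le2A^2\eta$. The total coefficient of $\mathbb E\sum_t\chi_t$ is therefore at most $(2-A^2)\eta<0$. Moreover, $D\epsilon$ is at most both $1/(\eta\sqrt{ATL})$ and $1/(\eta^2ATL)$, so
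$$2\epsilon T(\Gamma+\eta\ln A)\le\frac{22}{D\eta}\le\frac1\eta.$$
The total is at most $B+7/\eta=B+S$. For a weak learner, apply the same argument to each fixed $I$.

**Proof of part (b).** Fix a pair $k$ and a window, and consider the cumulative regret in the ideal process.

Slots up to $\sigma$ contribute at most $N$, since only mixed slots can cause regret. By Lemma 4, slots after a detachment contribute at most $1$ in expectation, and active idle slots contribute $\lesssim L^2/\kappa\le L/(\eta\kappa)$.

In each remaining slot, $\ln W_k$ increases by at least $Y_{t,k}-\mu_t$, while idle slots leave it unchanged. Because $w_0\le W_k\le1/8$, the sum of $Y_{t,k}-\mu_t$ over the remaining slots of the window is at most $\ln(1/w_0)\le L$. By Lemma 4(i) and (ii), these slots contribute at most $(L+12)/(\eta\kappa)+\mathcal O(1/T)$.

The values $R_t(k)$ are deterministic, so Lemma 3 transfers the bound to the real process at an additional cost of $1$. Thus
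$$T\,Reg_{\rm pair}\lesssim N+\frac L{\eta\kappa}\lesssim D^2A^2L^5\max\Big\{1,\frac{ATL}{S^2}\Big\}^2+\frac{DA^2TL^4}S.$$

It remains to check that $L\max\{1,ATL/S^2\}^2\lesssim T/S$. If $S^2\ge ATL$, this follows from $T/S\ge S/A^2\ge L^4$. Otherwise the left side is $\lesssim L^7$, while $T\ge A^2$ gives
$$\frac TS\ge\sqrt{\frac T{AL}}\ge\frac{e^{L/6}}{\sqrt L}\gtrsim L^7.$$
Fixing $D$ and then $C$ completes the proof. ∎

### PROOF OF THEOREM 2

We adapt the change of measure in [11]. Let $\Delta=\min\{1/4,A(A-1)/(128U)\}$. Under $\mathbb P_0$, all entries of all matrices are independent Bernoulli variables, with mean $1/2$ in row 1 and mean $1/2-\Delta$ elsewhere. Let $N_k$ count the plays of pair $k$.

Averaging the hypothesis over the channel, with comparator $I=1$, gives $\Delta\sum_{k\notin\text{row }1}\mathbb E_0N_k\le U$. The least played pair $k$ outside row 1 therefore satisfies
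$$\mathbb E_0N_k\le\min\Big\{\frac T6,\frac U{\Delta A(A-1)}\Big\}.$$

Obtain $\mathbb P_k$ by raising the mean of this entry to $1/2+\Delta$. The relative entropy between the two laws of the actions and observations is at most $16\Delta^2\mathbb E_0N_k\le1/8$. Pinsker's inequality gives $\mathbb E_kN_k\le T/6+T/4<T/2$.

Under $\mathbb P_k$, every other pair loses at least $\Delta$ per slot against $k$. The average regret is thus at least $\Delta/2$, and some channel sequence attains this value or more. ∎

### PROOF OF PROPOSITION 2

Let each matrix be a deterministic function of the past beams. A given history of beams then fixes the feedback, and it imposes separate conditions on the coins of the two nodes. Given that history, $i_t$ and $j_t$ are therefore independent, with laws $p$ and $q$, say.

Since $p_1p_2q_1q_2\le1/16$, some $m\in\{1,2\}$ has $p_mq_m\le1/4$. Let $(m,m)$ be the only good pair in slot $t$. The nodes earn at most $T/4$ in expectation, whereas the pairs $(1,1)$ and $(2,2)$ together earn $T$. ∎
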